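# On linear and weighted least squares inverses for $\ell_p$–approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real $m\times n$ matrix of rank $n<m$, and let $k=\min\{n,m-n\}$ and $\theta=|\frac1p-\frac12|$. The $\ell_p$–**ratio** of a left inverse $X$ is the least $\rho$ such that $\|AX\mathbf b-\mathbf b\|_p\le\rho\,\min_{\mathbf x}\|A\mathbf x-\mathbf b\|_p$ for all $\mathbf b$. It is known that least squares, with suitable diagonal weights, comes arbitrarily close to ratio $1$ if $m=n+1$, and has ratio $O(k^\theta)$ in general. We show that the general bound can be nearly attained, for all weights, by matrices which have a left inverse of bounded ratio. Main results:

(a) For each $\varepsilon>0$ and all large $n$ there is a sparse $2n\times n$ matrix of zeros and ones such that, simultaneously for all $1\le p\le\infty$, one left inverse has ratio at most $C(\varepsilon)$, and every weighted least squares inverse has ratio at least $n^{\theta-\varepsilon}$.

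(b) If $1<p<\infty$, $p\neq2$, $0<\varepsilon\le1$ and $k\ge2$, there is a matrix with $k2^k$ rows for which one left inverse has ratio at most $1+\varepsilon$ (at most $2+\varepsilon$ if $p>2$), and every weighted least squares inverse has ratio at least $c(p)\,\varepsilon\,k^{\theta}$.

(c) If $p=1$ or $\infty$, the loss in the exponent in (a) is unavoidable: a left inverse of ratio $L$ yields a weighted least squares inverse of ratio at most $7k^{1/2-1/(64L)}$.

Consequently, for $1\le p<\infty$, $p\ne2$, the space $L_p$ has a complemented copy of $\ell_p$ which no change of density makes orthogonally complemented.

**Key words:** $\ell_p$–approximate solutions. Weighted least squares. Generalized inverses. Minimal projections. Change of density. Expander graphs.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}_n$ (the subscript is the rank), $m>n$, and let $1\le p\le\infty$, with conjugate exponent $q$. An $\ell_p$–**approximate solution** of

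$$A\mathbf x=\mathbf b \tag{1.1}$$

is a minimizer of $\|A\mathbf x-\mathbf b\|_p$. For $p\neq2$ it is usually a nonlinear function of $\mathbf b$. If we insist on an answer of the form $X\mathbf b$, with $X$ independent of $\mathbf b$, the loss is measured by the **ratio** $\rho_p(X)$, the least $\rho$ such that

$$\|AX\mathbf b-\mathbf b\|_p\ \le\ \rho\,\min_{\mathbf x}\|A\mathbf x-\mathbf b\|_p\,,\qquad\forall\ \mathbf b\in\mathbb R^m . \tag{1.2}$$

The usual candidates for $X$ are the **weighted least squares inverses**

$$A_D^\dagger:=(A^TDA)^{-1}A^TD\,, \tag{1.3}$$

where $D$ is a positive diagonal matrix. Among their limits are the **basic inverses**, which solve $n$ independent equations of (1.1) and ignore the others. We compare

$$\lambda_p(A):=\min_X\rho_p(X)\qquad\text{and}\qquad\omega_p(A):=\inf_D\rho_p(A_D^\dagger)\,. \tag{1.4}$$

The weights may depend on $A$ and $p$ in any way. For $p=\infty$ these two numbers are, within an additive $1$, the norm of a minimal projection onto the range of $A$, and the Lebesgue constant of least squares under the best design.

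Some notation: $R(\cdot)$ and $N(\cdot)$ are the range and the null space, $\mathbf e_i$ is the $i^{\rm th}$ unit vector, and $J$ is the $n\times n$ matrix of ones. For a matrix $Y$, the **operator norm** on $\ell_p$ is $\|Y\|_p$, and the $\ell_p$–norm of the **entries** is $|Y|_p$. Throughout,

$$k=k(A):=\min\{n,\,m-n\}\,,\qquad\theta(p):=\left|\tfrac1p-\tfrac12\right| .$$

Miao and Ben-Israel [14] constructed, for $m=n+1$, an inverse $A^{\{p\}}$ of ratio $1$. It is a convex combination of basic inverses, as are all the matrices (1.3) by Ben-Tal and Teboulle [1]. In fact it is of the form (1.3), or a limit of such matrices, and $\omega_p(A)=\lambda_p(A)=1$, see Example 2.1. An example in [14] shows that linearity is lost when $m=n+2$.

For general $A$, the weights of Lewis [13], or those of Kiefer and Wolfowitz [12] in the uniform norm, give

$$\lambda_p(A)\ \le\ \omega_p(A)\ \le\ 1+k^{\theta(p)}\,. \tag{1.5}$$

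Sobczyk [20] has examples where $\lambda_p(A)$ itself is of order $k^{\theta(p)}$. Thus weighted least squares is as good as any linear method in the simplest case, and also, up to a constant, in the worst case. It is natural to ask whether this holds matrix by matrix:

*Is $\omega_p(A)$ bounded by a function of $\lambda_p(A)$ and $p$?*

Equivalently, can every well complemented subspace of $\ell_p^m$ be made well complemented by an orthogonal projection, through a change of density? Some evidence for this comes from Johnson and Jones [10], who showed that a change of density makes any given operator on $L_p$ bounded on $L_2$. For prescribed weights the behavior varies. The $L_2$–projections onto univariate splines of a given degree are uniformly bounded in $L_\infty$ (Shadrin [19]), those onto bivariate linear splines are not (Oswald [17]), and a small change of the weights can destroy boundedness [2]. We know of no earlier example in which a bounded projection exists and all weights fail.

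In this paper the question is answered negatively for every $p\neq2$, and the gap is shown to be essentially as large as (1.5) permits.

• § 2 expresses ratios as norms of projections.

• In § 3 we treat $1<p<\infty$. The full order $k^{\theta(p)}$ occurs with $\lambda_p(A)\le1+\varepsilon$ if $p<2$, and with $\lambda_p(A)\le2+\varepsilon$ if $p>2$.

• § 4 contains the main construction, which includes $p=1$ and $p=\infty$. One sparse $2n\times n$ matrix has $\lambda_p(A)\le C(\varepsilon)$ and $\omega_p(A)\ge n^{\theta(p)-\varepsilon}$ for all $p$ at once. We give consequences for nonlinear estimators and for subspaces of $L_p$.

• In § 5 we show that for $p=1$ and $p=\infty$, unlike the other cases, a bound on $\lambda_p(A)$ does lower the exponent in (1.5).

## 2 Ratios and projections

**Lemma 2.1** If $\rho_p(X)<\infty$ then $XA=I$. If $XA=I$ then

$$\rho_p(X)=\|I-AX\|_p\,. \tag{2.1}$$

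**Proof.** The first claim follows from (1.2) with $\mathbf b\in R(A)$. If $XA=I$, then $(I-AX)\mathbf b=(I-AX)(\mathbf b-A\mathbf x)$ for all $\mathbf x$, so $\rho_p(X)\le\|I-AX\|_p$. The reverse inequality holds because the minimum in (1.2) is at most $\|\mathbf b\|_p$. □

The matrices $AX$ with $XA=I$ are exactly the projections onto $R(A)$. For a subspace $U\subset\mathbb R^m$ and a positive diagonal $D$, let $P_D(U)$ be the projection onto $U$ which is orthogonal for the inner product $\mathbf u^TD\mathbf v$. Thus $P_D(R(A))=AA_D^\dagger$.

**Lemma 2.2** The map $P\mapsto Q:=I-P^T$ is a bijection from the projections onto $R(A)$ to the projections onto $N(A^T)$, and $\|I-P\|_p=\|Q\|_q$. It takes $P_D(R(A))$ to $P_{D^{-1}}(N(A^T))$.

**Proof.** We have $R(Q)=N(P^T)=R(P)^\perp$, which gives the bijection. The norms agree by transposition. If $P=AA^\dagger_D$, then $N(Q)=R(P^T)=D\,R(A)$, which is $D^{-1}$–orthogonal to $N(A^T)$. □

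**Remark 2.1** The results of [13] and [12] say that $\inf_D\|P_D(U)\|_p\le(\dim U)^{\theta(p)}$ for every subspace $U\ne\{\mathbf 0\}$. Applied to $R(A)$ in $\ell_p$, or to $N(A^T)$ in $\ell_q$, this gives (1.5).

**Example 2.1** Let $m=n+1$ and let $\mathbf u$ span $N(A^T)$. Then

$$I-AA_D^\dagger=\frac{D^{-1}\mathbf u\,\mathbf u^T}{\mathbf u^TD^{-1}\mathbf u}\,,\qquad \rho_p(A_D^\dagger)=\frac{\|D^{-1}\mathbf u\|_p\,\|\mathbf u\|_q}{\mathbf u^TD^{-1}\mathbf u}\,.$$

If $1<p<\infty$ and no $u_i$ vanishes, the weights $d_i=|u_i|^{2-q}$ give equality in Hölder's inequality. Then $A^\dagger_D$ has ratio $1$ and is the inverse $A^{\{p\}}$ of [14]. In the other cases the ratio $1$ is approached by letting some weights tend to $0$ or $\infty$.

## 3 The case $1<p<\infty$

Here it suffices to perturb slightly the span of $k$ disjointly supported vectors. We use Bonami's inequality [3], see also [15, Theorem 9.21]: if $g$ is a polynomial of degree at most $t$ in independent uniform random signs, and $r\ge2$, then

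$$(\mathbb E|g|^r)^{1/r}\ \le\ (r-1)^{t/2}\,(\mathbb E\,g^2)^{1/2}. \tag{3.1}$$

**Lemma 3.1** Let $2<r<\infty$, $0<\varepsilon\le1$, $k\ge2$ and $m=k2^k$. There is a $k$–dimensional subspace $U\subset\mathbb R^m$ which is the range of a projection of $\ell_r$–norm at most $1+\varepsilon$, while

$$\|P_D(U)\|_r\ \ge\ \frac{\varepsilon}{5\sqrt r}\;k^{\theta(r)} \tag{3.2}$$

for every positive diagonal $D$.

**Proof.** Regard vectors in $\mathbb R^m$ as functions of $(j,\mathbf s)\in\{1,\dots,k\}\times\{-1,1\}^k$. Give this set the uniform probability, and write $\|f\|_{(r)}=(\mathbb E|f|^r)^{1/r}$. This normalization does not affect operator norms. Let $r'$ be the conjugate of $r$, and put

$$\delta:=\frac{\varepsilon}{\sqrt r}\,,\qquad\mathbf a(j,\mathbf s):=\mathbf e_j+\frac{\delta}{\sqrt k}\,\mathbf s\,,\qquad U:=\{\mathbf a^T\mathbf x:\ \mathbf x\in\mathbb R^k\}\,.$$

Let $Tf\in\mathbb R^k$ have as its $j^{\rm th}$ component the mean of $f(j,\cdot)$. Then $T(\mathbf a^T\mathbf x)=\mathbf x$ and $k^{-1/r}\|Tf\|_r\le\|f\|_{(r)}$. Together with (3.1) this gives

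$$k^{-1/r}\|\mathbf x\|_r\ \le\ \|\mathbf a^T\mathbf x\|_{(r)}\ \le\ k^{-1/r}\|\mathbf x\|_r+\varepsilon k^{-1/2}\|\mathbf x\|_2\ \le\ (1+\varepsilon)\,k^{-1/r}\|\mathbf x\|_r\,. \tag{3.3}$$

Hence $f\mapsto\mathbf a^TTf$ is a projection onto $U$ of norm at most $1+\varepsilon$.

Now let $d=d(j,\mathbf s)>0$ be any weights, scaled so that $\|d\|_{(r')}=1$. Let $\nu:=\|P_D(U)\|_r$, and let $\Gamma:=\mathbb E[d\,\mathbf a\mathbf a^T]$ be the Gram matrix. The projection of $f$ is $\mathbf a^T\mathbf x$, where $\Gamma\mathbf x=\mathbb E[d\,f\,\mathbf a]$. By (3.3), $\|\mathbf x\|_r\le k^{1/r}\nu\|f\|_{(r)}$. So for each component $a_l$ of $\mathbf a$,

$$|\mathbb E[d\,f\,a_l]|=|(\Gamma\mathbf e_l)^T\mathbf x|\ \le\ k^{1/r}\,\nu\,\|\Gamma\mathbf e_l\|_{r'}\,\|f\|_{(r)}\,.$$

Since $f$ is arbitrary, $\|d\,a_l\|_{(r')}\le k^{1/r}\nu\|\Gamma\mathbf e_l\|_{r'}$. Also $|a_l|\ge\delta/\sqrt k$ at every point, because $\delta/\sqrt k\le\frac12$. Taking the $\ell_{r'}$–norm over $l$ we get

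$$\delta\,k^{\theta(r)}\ \le\ k^{1/r}\,\nu\,|\Gamma|_{r'}\,. \tag{3.4}$$

It remains to bound $|\Gamma|_{r'}$. For some symmetric $Y$ with $|Y|_r=1$,

$$|\Gamma|_{r'}=\operatorname{trace}(\Gamma Y)=\mathbb E[d\,\mathbf a^TY\mathbf a]\ \le\ \|\mathbf a^TY\mathbf a\|_{(r)}\,,$$

and

$$\mathbf a^TY\mathbf a=Y_{jj}+\frac{2\delta}{\sqrt k}\sum_lY_{jl}s_l+\frac{\delta^2}{k}\operatorname{trace}Y+\frac{\delta^2}{k}\sum_{l\ne l'}Y_{ll'}s_ls_{l'}\,.$$

Hölder's inequality gives

$$\|Y\mathbf e_j\|_2\le k^{1/2-1/r}\|Y\mathbf e_j\|_r\,,\qquad|\operatorname{trace}Y|\le k^{1-1/r},\qquad|Y|_2\le k^{1-2/r}.$$

By these bounds and (3.1), the norms of the four terms are at most

$$k^{-1/r},\qquad2\varepsilon\,k^{-2/r},\qquad\delta^2k^{-1/r},\qquad\sqrt2\,\varepsilon^2k^{-2/r},$$

respectively. Since $\delta^2\le\frac12$, we get $|\Gamma|_{r'}\le5k^{-1/r}$, and (3.2) follows from (3.4). □

**Theorem 3.1** Let $1<p<\infty$, $p\neq2$, $r=\max\{p,q\}$, $0<\varepsilon\le1$ and $k\ge2$. There is a matrix $A$ of full column rank, with $k2^k$ rows and $k(A)=k$, such that

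$$\lambda_p(A)\le\begin{cases}1+\varepsilon&\text{if }p<2\,,\\2+\varepsilon&\text{if }p>2\,,\end{cases}\qquad\qquad\omega_p(A)\ \ge\ \frac{\varepsilon}{10\sqrt r}\;k^{\theta(p)}. \tag{3.5}$$

**Proof.** Let $U$ be as in Lemma 3.1. If $p<2$, choose $A$ with $N(A^T)=U$ and use Lemmas 2.1–2.2. If $p>2$, choose $A$ with $R(A)=U$. Any projection $P$ onto $U$ has $\|I-P\|_p\ge1$, and therefore $\frac12\|P\|_p\le\|I-P\|_p\le1+\|P\|_p$. □

## 4 $A$ is a sparse $2n\times n$ matrix of zeros and ones

Lemma 3.1 has no analogue for $r=\infty$, see § 5, so a different construction is needed. Let $B$ be an $n\times n$ matrix of zeros and ones, with zero diagonal and with $\Delta$ ones in each row and column. Define

$$A:=\begin{pmatrix}B\\I+B\end{pmatrix},\qquad A':=\begin{pmatrix}I+B^T\\-B^T\end{pmatrix}. \tag{4.1}$$

Then

$$(-I,\ I)\,A=I\,,\qquad(I,\ I)\,A'=I\,,\qquad A^TA'=O\,, \tag{4.2}$$

so $A$ has rank $n$ and $R(A')=N(A^T)$. Rows $j$ and $n+j$ form the $j^{\rm th}$ **pair** of rows. Subtracting the two equations of a pair recovers $x_j$. We show that, for suitable $B$, no weighting of the equations comes close to this simple rule. In the next theorem (1.3) is used for weights of any sign.

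**Theorem 4.1** For every $0<\varepsilon<1$ there is an integer $\Delta$ such that, for all sufficiently large $n$, some matrix $A$ of the form (4.1) has the following properties.

(a) The left inverse $X=(-I,\ I)$ satisfies $\rho_p(X)\le2\Delta+2$ for all $1\le p\le\infty$.

(b) For every real diagonal $D$ with $A^TDA$ nonsingular,

$$|I-AA_D^\dagger|_1\ \ge\ 4\,n^{3/2-\varepsilon}, \tag{4.3}$$

and

$$\rho_p(A_D^\dagger)\ \ge\ n^{\theta(p)-\varepsilon}\,,\qquad\forall\ 1\le p\le\infty\,. \tag{4.4}$$

In particular (4.4) holds for every basic inverse.

The proof rests on the following observation. A column and the corresponding row of $AA^\dagger_D$ together give a solution of all but one of the homogeneous equations with the sparse square matrix

$$M:=(DA,\ A')\,. \tag{4.5}$$

If $B$ is an expander, such a solution should be spread over many components. The difficulty is that the entries of $M$ can have arbitrarily different sizes. We choose $B$ in Lemma 4.1, overcome this difficulty by a column scaling in Lemmas 4.2–4.3, and prove the spreading in Lemma 4.4.

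First we fix the parameters. Let $\eta:=\varepsilon/2$, choose a positive integer $F$ with

$$350\,F^{-\eta}\,(2\eta)^{-1/2}\ \le\ \tfrac12\,, \tag{4.6}$$

and put

$$G:=128F\,,\qquad\Delta:=600\,G\,. \tag{4.7}$$

The first $n$ columns of $M$ are called **left** columns and the others **right** columns. The $n\times2n$ matrix

$$H:=(I+B,\ I+B^T)$$

records which columns can occur in which pair: if row $i$ is in the $j^{\rm th}$ pair and $M_{ia}\ne0$, then $H_{ja}=1$.

**Lemma 4.1** There is $\gamma=\gamma(\Delta)\in(0,1)$ such that, for all large $n$, the matrix $B$ can be chosen to satisfy:

(a) $\|B-\frac\Delta nJ\|_2\le3\sqrt\Delta$.

(b) For each set $S$ of at most $\gamma n$ columns, those rows of the submatrix $H_{*S}$ which have two or more ones contain at most $16|S|$ ones in total.

**Proof.** Let $B$ be the sum of $\Delta$ independent uniform permutation matrices. We use two known facts, for fixed $\Delta$ and $n\to\infty$.

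- The probability that $B$ has zero diagonal and entries in $\{0,1\}$ tends to $e^{-\Delta(\Delta+1)/2}>0$. This is the asymptotic count of Latin rectangles of Erdős and Kaplansky [7].
- With probability tending to $1$, the second singular value of $B$ is at most $2\sqrt{\Delta-1}+1$. See Puder [18] or Bordenave [4], applied to random lifts of the graph with two vertices and $\Delta$ parallel edges.

The second fact gives (a).

View $B$ as a directed graph, with $B_{jv}$ arcs from $j$ to $v$. A given set of $u$ vertices spans at least $3u/2$ arcs with probability at most $2^{\Delta u}(u/n)^{3u/2}$. Choose $\gamma'>0$ with $e\,2^\Delta\sqrt{\gamma'}\le\frac12$. The probability that some nonempty set of $u\le\gamma'n$ vertices spans that many arcs is at most

$$\sum_{1\le u\le\gamma'n}\left(e\,2^\Delta\sqrt{u/n}\right)^u ,$$

which tends to $0$ by dominated convergence. So for large $n$ there is a $B$ of the required form, satisfying (a), in which any $u\le\gamma'n$ vertices span at most $3u/2$ arcs.

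Let $\gamma:=\gamma'/(\Delta+2)$ and $s:=|S|\le\gamma n$. Let $T$ be the set of rows in (b), and $t$ the number of ones they contain, so that $|T|\le t/2$. Let $V$ be the set of vertices $v$ such that the $v^{\rm th}$ left or right column is in $S$. Then $|V|\le s$ and $|T\cup V|\le\gamma'n$.

At most $s$ of the $t$ ones come from the identity matrices in $H$. Each of the others corresponds to an arc inside $T\cup V$. An arc corresponds to at most two ones, one from $B$ and one from $B^T$, and to two only if it lies inside $V$. Hence

$$t-s\ \le\ \tfrac32\left(\tfrac t2+s\right)+\tfrac32\,s\,,$$

that is, $t\le16s$. □

From now on $B$ is as in Lemma 4.1 and $n\ge\Delta$. Part (a) has two standard consequences, valid for both $B$ and $B^T$. Write $\mathbf 1_S$ for the indicator vector of $S$.

First, if the submatrix with rows $T$ and columns $S$ is zero, then $\frac\Delta n|T||S|\le3\sqrt{\Delta|T||S|}$. Therefore

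$$|T|\ge n/8\quad\Longrightarrow\quad|S|\le72\,n/\Delta\,. \tag{4.8}$$

Second, let $|S|\le150\,n/\Delta$. Then $\|B\mathbf 1_S\|_1=\Delta|S|$ and $\|B\mathbf 1_S\|_2^2\le\Delta^2|S|^2/n+9\Delta|S|\le159\,\Delta|S|$. By the Cauchy–Schwarz inequality,

$$B\mathbf 1_S\ \text{ has at least }\ \Delta|S|/159\ \text{ nonzero components.} \tag{4.9}$$

Now fix a nonsingular diagonal $D=\operatorname{diag}(d_i)$, and let $M$ be given by (4.5).

**Definition 4.1** A **scaling** is a positive vector $\sigma=(\sigma_a)$ indexed by the columns of $M$. Under $\sigma$, column $a$ **leads** row $i$ if

$$|M_{ia}|\,\sigma_a=\max_{a'}|M_{ia'}|\,\sigma_{a'}\,.$$

A row may have several leaders. The scaling is **balanced** if every column leads at least $G$ rows. For $\tau>0$, the scaling $\sigma^\tau$ equals $1/\tau$ on the left columns and $1$ on the right columns.

Scalings that put a largest entry of some row in each column are classical, and come from the dual of the assignment problem, see e.g. [16]. We need $G$ such entries in each column of a square matrix, so many ties are required.

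**Lemma 4.2** Suppose that $|d_i|\ge\tau$ for at least $n/2$ rows, and $|d_i|\le\tau$ for at least $n/2$ rows. Then there is a balanced scaling $\sigma\ge\sigma^\tau$ which differs from $\sigma^\tau$ on at most $72n/\Delta$ left columns and at most $72n/\Delta$ right columns.

**Proof.** Let $c_{ia}:=|M_{ia}|\sigma^\tau_a$. The nonzero $c_{ia}$ equal $|d_i|/\tau$ in left columns and $1$ in right columns, and both kinds occur in every row. Consider

$$\Phi(\mathbf z):=\sum_i\log\Big(\max_a c_{ia}e^{z_a}\Big)-G\sum_az_a$$

on the set of vectors $\mathbf z\ge\mathbf 0$ with at most $150n/\Delta$ nonzero components.

For a set $S$ of at most $150n/\Delta$ columns, let $\beta(S)$ be the number of nonzero rows of $M_{*S}$. At least half of the columns in $S$ are of one kind, so (4.9) gives $\beta(S)\ge\Delta|S|/318\ge G|S|$. Thus

$$\sum_i\ \max_{a:\,c_{ia}\neq0}z_a=\int_0^\infty\beta(\{a:z_a>u\})\,du\ \ge\ G\sum_az_a\,,$$

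and $\Phi$ is bounded below. It is piecewise affine on a finite union of polyhedra, so it has a minimizer $\mathbf z$. Let $Z$ be the support of $\mathbf z$, and put $\sigma_a:=\sigma_a^\tau e^{z_a}$.

Call row $i$ **captured** if $\max_ac_{ia}e^{z_a}>\max_ac_{ia}$. All leaders of a captured row are in $Z$. Decrease all $z_a$, $a\in Z$, by a small $u>0$. The term of each captured row decreases by $u$, the terms of the other rows do not increase, and the last term of $\Phi$ increases by $G|Z|u$. By minimality, the number of captured rows is at most

$$G|Z|\ \le\ 150\,Gn/\Delta\ =\ n/4\,.$$

Hence at least $n/4$ rows with $|d_i|\ge\tau$ are not captured, and they belong to at least $n/8$ pairs. In such a row every nonzero left entry $c_{ia}$ is maximal, so the row vanishes on the left columns in $Z$. Both rows of the $j^{\rm th}$ pair are nonzero in the $v^{\rm th}$ left column whenever $B_{jv}=1$. By (4.8), $Z$ therefore contains at most $72n/\Delta$ left columns. The same argument, with $B^T$ and the rows having $|d_i|\le\tau$, applies to the right columns.

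In particular $|Z|+1\le150n/\Delta$, so any single $z_a$ may be increased without leaving the domain of $\Phi$. For a small increase $u$, the change in $\Phi$ is $u(g_a-G)$, where $g_a$ is the number of rows led by $a$. Therefore $g_a\ge G$ for all $a$. □

The exceptional columns can be chosen independently of $\tau$. Let $\tau_-$ be the $\lceil n/2\rceil^{\rm th}$ smallest and $\tau_+$ the $\lceil n/2\rceil^{\rm th}$ largest of the $2n$ numbers $|d_i|$.

**Lemma 4.3** There is a set $Z$ of at most $144n/\Delta$ columns such that, for every $\tau\in[\tau_-,\tau_+]$, some balanced scaling $\sigma\ge\sigma^\tau$ agrees with $\sigma^\tau$ outside $Z$.

**Proof.** A positive multiple of a balanced scaling is balanced. So is the componentwise minimum of two balanced scalings, because each column still leads the rows that it led under the scaling where its own component is the smaller.

Let $\sigma^-$ and $\sigma^+$ be given by Lemma 4.2 for $\tau_-$ and $\tau_+$. Let $Z$ consist of the exceptional left columns of $\sigma^+$ and the exceptional right columns of $\sigma^-$. Put

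$$\sigma:=\min\Big\{\sigma^-,\ \frac{\tau_+}{\tau}\,\sigma^+\Big\}.$$

Both scalings in the minimum are at least $\sigma^\tau$. Outside $Z$, the first equals $\sigma^\tau$ on the right columns and the second equals $\sigma^\tau$ on the left columns. □

The next lemma is related to the proofs that null spaces of expanding matrices are nearly euclidean, see Guruswami, Lee and Razborov [8] and Guruswami, Manohar and Mosheiff [9]. Here the hypothesis consists of inequalities only.

**Lemma 4.4** Let $\mathbf f\in\mathbb R^{2n}$, $\mathbf f\ge\mathbf 0$. Suppose that for each column $a$ there are at least $32F$ indices $j$ with

$$H_{ja}=1\qquad\text{and}\qquad f_a\ \le\ \sum_{a'\neq a}H_{ja'}f_{a'}\,. \tag{4.10}$$

Then

$$\|\mathbf f\|_2\ \le\ C\,n^{\eta-1/2}\,\|\mathbf f\|_1\,, \tag{4.11}$$

where $C$ depends only on $\eta$ and $\Delta$.

**Proof.** Let $f_1^*\ge f_2^*\ge\cdots$ be the components of $\mathbf f$ in decreasing order, and let $1\le s\le\gamma n/F$. Let $S$ index the $Fs$ largest components, and let $\mathbf f'$ be $\mathbf f$ with these replaced by zeros.

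The $s$ largest components give at least $32Fs$ positions $(j,a)$ satisfying (4.10). By Lemma 4.1(b), at least $16Fs$ of these positions hold the only one in their row of $H_{*S}$. We thus obtain $16Fs$ distinct indices $j$ with $f^*_s\le(H\mathbf f')_j$.

Write $H=\frac\Delta n(J,\ J)+H_0$. Then $\|H_0\|_2\le\sqrt2\,(3\sqrt\Delta+1)\le5\sqrt\Delta$, and for the above indices $f_s^*-\frac\Delta n\|\mathbf f\|_1\le(H_0\mathbf f')_j$. Since $\Delta=76800F$, it follows that

$$f_s^*-\frac\Delta n\|\mathbf f\|_1\ \le\ \frac{5\sqrt\Delta}{\sqrt{16Fs}}\,\|\mathbf f'\|_2\ \le\ \frac{350}{\sqrt s}\,\|\mathbf f'\|_2\,. \tag{4.12}$$

Let $W:=\max_l\,l^{1/2+\eta}f_l^*$, attained at $l=s$. Suppose first that $s\le\gamma n/F$. Then

$$\|\mathbf f'\|_2^2\ \le\ W^2\sum_{l>Fs}l^{-1-2\eta}\ \le\ W^2\,\frac{(Fs)^{-2\eta}}{2\eta}\,.$$

Multiplying (4.12) by $s^{1/2+\eta}$ and using (4.6), we get $W\le\frac12W+\Delta n^{\eta-1/2}\|\mathbf f\|_1$.

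If instead $s>\gamma n/F$, then $f^*_s\le\|\mathbf f\|_1/s$ gives $W\le(\gamma n/F)^{\eta-1/2}\|\mathbf f\|_1$.

In either case (4.11) follows from $\|\mathbf f\|_2^2\le W^2\sum_{l\ge1}l^{-1-2\eta}$. □

**Proof of Theorem 4.1.** (a) We have

$$I-AX=\begin{pmatrix}I+B&-B\\I+B&-B\end{pmatrix}.$$

Its absolute row and column sums are at most $2\Delta+2$, hence so is its $\ell_p$–norm for every $p$.

(b) By continuity we may assume that $D$ is nonsingular. Let $P:=AA^\dagger_D$, so that $P^T=DPD^{-1}$. For each row index $h$ write

$$P\mathbf e_h=A\mathbf x^h,\qquad(I-P^T)\mathbf e_h=A'\mathbf y^h,\qquad\xi^h:=(\mathbf x^h,\mathbf y^h)\in\mathbb R^{2n}.$$

By (4.2),

$$\|\xi^h\|_1\ \le\ \|P\mathbf e_h\|_1+\|(I-P^T)\mathbf e_h\|_1\,. \tag{4.13}$$

From $P^T=DPD^{-1}$ we get

$$d_h^{-1}DA\,\mathbf x^h+A'\mathbf y^h=\mathbf e_h\,. \tag{4.14}$$

Let $K:=\{h:\ \tau_-\le|d_h|\le\tau_+\}$, so that $|K|\ge n$, and let $Z$ be as in Lemma 4.3. For $h\in K$, let $\sigma$ be the scaling given by that lemma for $\tau=|d_h|$, and put

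$$f_a:=|\xi^h_a|\,\sigma_a^\tau/\sigma_a\,.$$

Then $f_a\le|\xi_a^h|$, with equality for $a\notin Z$. In row $i\ne h$ of (4.14) the terms sum to zero, and their absolute values are $|M_{ia}|\sigma_af_a$. If $a$ leads this row, it follows that $f_a$ is at most the sum of the other $f_{a'}$ with $M_{ia'}\neq0$.

Each column leads at least $G-1$ rows other than $h$, and these lie in at least $(G-1)/2\ge32F$ pairs. So Lemma 4.4 applies. Denoting by $\bar\xi^h$ the part of $\xi^h$ outside $Z$, we obtain

$$\|\bar\xi^h\|_2\ \le\ C\,n^{\eta-1/2}\,\|\xi^h\|_1\,,\qquad\forall\ h\in K. \tag{4.15}$$

We next show that the left side of (4.15) is not small for many $h$. Let

$$\delta:=\frac1{6(\Delta+1)}\,,\qquad K_0:=\{h\in K:\ \|\bar\xi^h\|_2\le\delta\}\,.$$

The $K_0\times K_0$ identity matrix is the sum of the $K_0\times K_0$ submatrix of $P$ and the transpose of that of $I-P^T$. Split each $\xi^h$, $h\in K_0$, into its parts inside and outside $Z$. This writes the identity matrix as $R+E$, where $R$ comes from the parts inside $Z$, so that $\operatorname{rank}R\le|Z|$. Since $\|A\|_2$ and $\|A'\|_2$ are at most $\sqrt2(\Delta+1)$,

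$$|E|_2\ \le\ 2\sqrt2\,(\Delta+1)\,\delta\,\sqrt{|K_0|}\ \le\ \tfrac12\sqrt{|K_0|}\,.$$

On the other hand, $E$ acts as the identity on $N(R)$, so $|E|_2^2\ge|K_0|-|Z|$. Therefore

$$|K_0|\ \le\ \tfrac43|Z|\ \le\ 192\,n/\Delta\ \le\ n/2\,.$$

By (4.15), at least $n/2$ indices $h$ have $\|\xi^h\|_1\ge(\delta/C)\,n^{1/2-\eta}$. Summing (4.13) over $h$ gives

$$\frac{\delta}{2C}\;n^{3/2-\eta}\ \le\ |P|_1+|I-P|_1\ \le\ 2\,|I-P|_1+2n\,.$$

The constants do not depend on $D$, and $\eta=\varepsilon/2$. This proves (4.3) for large $n$.

Finally, some column of $I-P$ has $\ell_1$–norm at least $|I-P|_1/(2n)$. For $1\le p\le2$, Hölder's inequality then gives

$$\|I-P\|_p\ \ge\ (2n)^{1/p-2}\,|I-P|_1\ \ge\ n^{1/p-1/2-\varepsilon}.$$

For $p\ge2$ apply the same argument to $(I-P)^T$ in $\ell_q$. This proves (4.4). □

Weighted least squares inverses are also the derivatives of many nonlinear methods. For the matrix of Theorem 4.1, all these methods are sensitive to $\mathbf b$ at every nondegenerate point.

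**Corollary 4.1** Let $A$ be as in Theorem 4.1, and let $\mathbf x_0$ be a stationary point of

$$\sum_i\varphi_i\big((A\mathbf x-\mathbf b_0)_i\big)\,.$$

Assume that each $\varphi_i$ is twice continuously differentiable near $r_i:=(A\mathbf x_0-\mathbf b_0)_i$, and that the Hessian at $\mathbf x_0$ is nonsingular. For $\mathbf b$ near $\mathbf b_0$, let $\mathbf x(\mathbf b)$ be the stationary point near $\mathbf x_0$. Then the derivative at $\mathbf b_0$ of the residual $A\mathbf x(\mathbf b)-\mathbf b$ has $\ell_p$–norm at least $n^{\theta(p)-\varepsilon}$, for all $1\le p\le\infty$.

**Proof.** By the implicit function theorem the derivative is $AA_D^\dagger-I$, with $d_i=\varphi_i''(r_i)$. □

The corollary applies, for example, to the $\ell_p$–approximate solution itself, $1<p<\infty$, whenever its residual has no zero component.

**Corollary 4.2** Let $1\le p<\infty$, $p\ne2$. There are step functions $g_1,g_2,\dots$ in $L_p[0,1]$, equivalent to the unit vector basis of $\ell_p$ and with complemented closed span, having the following property. For every measurable $w>0$ such that all $g_l\in L_2(w\,dt)$, the orthogonal projection of $L_2(w\,dt)$ onto the closed span of the $g_l$ is unbounded in the norm of $L_p[0,1]$.

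**Proof.** Fix $0<\varepsilon<\theta(p)$, and form the direct sum over all large $n$ of the matrices $A$ of Theorem 4.1. This operator and the direct sum of the left inverses $X$ are bounded on $\ell_p$. So its columns are equivalent to the unit vector basis, and span a complemented subspace.

Identify the unit vectors of $\ell_p$ with $L_p$–normalized indicators $\chi_i$ of disjoint intervals. Their closed span is complemented in $L_p[0,1]$. Let the $g_l$ be the images of the columns.

Each interval lies in the support of some $g_l$, so $d_i:=\int\chi_i^2\,w\,dt$ is finite and positive. On the step functions belonging to the $n^{\rm th}$ summand, the orthogonal projection acts as $AA^\dagger_D$. Its $L_p$–norm there is at least $n^{\theta(p)-\varepsilon}-1$, which tends to infinity. □

A change of density $f\mapsto f\phi^{-1/p}$, from $L_p[0,1]$ onto $L_p(\phi\,dt)$, corresponds to $w=\phi^{1-2/p}$.

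## 5 An upper bound for $p=1$ and $p=\infty$

For these two norms a matrix has the same norm as the matrix of its absolute values. This allows a change of density after which a given projection is bounded in both norms, as in Weis [21]. We combine this with weights of Lewis type. For positive $\mu=(\mu_i)$, let $L_s(\mu)$ be $\mathbb R^m$ with the norm $(\sum_i\mu_i|f_i|^s)^{1/s}$.

**Lemma 5.1** Let $p\in\{1,\infty\}$, and let $P$ be a projection onto a subspace $U\subset\mathbb R^m$ of dimension $k\ge1$, with $\|P\|_p\le L$. Then for some positive diagonal $D$,

$$\|P_D(U)\|_p\ \le\ 6\,k^{\frac12-\frac1{32L}}\,. \tag{5.1}$$

**Proof.** Let $P_+$ be the matrix of absolute values of $P$. For positive $\mu$ define

$$\begin{array}{llll}
D:=\operatorname{diag}(\mu)\,,&V:=I\,,&Y:=P_+^T\,,&\text{if }p=\infty\,,\\[2pt]
D:=\operatorname{diag}(\mu)^{-1},&V:=\operatorname{diag}(\mu)^{-1},&Y:=P_+\,,&\text{if }p=1\,.
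\end{array}$$

The column sums of $Y$ are at most $L$. The diagonal entries $t_i(\mu)$ of $P_D(U)$ are nonnegative, continuous in $\mu$, and have sum $k$. So the map

$$\mu_i\ \longmapsto\ \frac13\left(\frac{t_i(\mu)}{k}+\frac{(Y\mu)_i}{L}+\frac1m\right)$$

takes the compact convex set $\{\mu:\ \mu_i\ge\frac1{3m},\ \sum\mu_i\le1\}$ into itself. By Brouwer's theorem it has a fixed point $\mu$, and then

$$t_i(\mu)\le3k\,\mu_i\,,\qquad Y\mu\le3L\,\mu\,,\qquad\textstyle\sum_i\mu_i\le1\,. \tag{5.2}$$

Put $Q:=VPV^{-1}$ and $\Pi:=VP_D(U)V^{-1}$. Both project onto $VU$, and $\Pi$ is orthogonal in $L_2(\mu)$. Being self-adjoint, $\Pi$ has the same norm on $L_1(\mu)$ as on $\ell_\infty$. Hence, for both values of $p$,

$$\|P_D(U)\|_p=\|\Pi\|_\infty\,.$$

Of the norms of $Q$ on $L_1(\mu)$ and on $\ell_\infty$, one equals $\|P\|_p$ and the other is at most $3L$ by (5.2). Also, the functional $\mathbf f\mapsto(\Pi\mathbf f)_i$ has squared norm $\Pi_{ii}/\mu_i=t_i(\mu)/\mu_i$ on $L_2(\mu)$. Therefore

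$$\|\Pi\mathbf f\|_\infty\ \le\ \sqrt{3k}\;\|\mathbf f\|_{L_2(\mu)}\,. \tag{5.3}$$

Let $Q^*$ be the adjoint of $Q$ in $L_2(\mu)$, and let $S:=Q-Q^*$ and $\kappa:=4L$. Then $\|S\|_\infty\le\kappa$. Since $S$ is skew-adjoint, its eigenvalues lie on the segment from $-\mathrm i\kappa$ to $\mathrm i\kappa$. From $\Pi Q=Q$ and $\Pi Q^*=(Q\Pi)^*=\Pi$ we get the identity of Kerzman and Stein [11],

$$\Pi\,(I+S)=Q\,. \tag{5.4}$$

We now approximate $(I+S)^{-1}$ by a polynomial in $S$, as is done for band matrices in [6]. With $T_{2j}$ the Chebyshev polynomial, see e.g. [5], define the real even polynomial

$$\psi(z)=\sum_l\psi_lz^l:=\frac{T_{2j}(\mathrm iz/\kappa)}{T_{2j}(\mathrm i/\kappa)}\,.$$

Since $\psi(-1)=1$, there is a polynomial $\phi$ with $1-\psi(z)=(1+z)\phi(z)$. By (5.4),

$$\Pi=\Pi\,\psi(S)+Q\,\phi(S)\,. \tag{5.5}$$

For real $x$ we have $|T_{2j}(\mathrm ix)|=\cosh(2j\operatorname{arsinh}x)$. Also $\operatorname{arsinh}x\ge x/2$ on $[0,1]$, and $|T_{2j}|\le1$ on $[-1,1]$. So $\psi(S)$ has norm at most $2e^{-j/\kappa}$ on $L_2(\mu)$. By (5.3) and $\|\mathbf f\|_{L_2(\mu)}\le\|\mathbf f\|_\infty$,

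$$\|\Pi\,\psi(S)\|_\infty\ \le\ 2\sqrt{3k}\;e^{-j/\kappa}.$$

The nonzero coefficients of $T_{2j}$ alternate in sign, so

$$\sum_l|\psi_l|\kappa^l\ \le\ |T_{2j}(\mathrm i)|\ \le\ (1+\sqrt2)^{2j}\ \le\ 6^j.$$

Moreover $\phi(z)=-\sum_l\psi_l\,\dfrac{z^l-(-1)^l}{z+1}$, and the $l^{\rm th}$ quotient, evaluated at $S$, has $\ell_\infty$–norm at most $\kappa^l/(\kappa-1)$. Since $\|Q\|_\infty\le3L\le\kappa-1$, we get $\|Q\phi(S)\|_\infty\le6^j$.

Taking $j=\lfloor\frac18\ln k\rfloor$ in (5.5) gives

$$\|\Pi\|_\infty\ \le\ 2\sqrt3\,e^{1/4}\,k^{\frac12-\frac1{32L}}+k^{1/4}\ \le\ 6\,k^{\frac12-\frac1{32L}}\,.\qquad\square$$

**Theorem 5.1** Let $A\in\mathbb R_n^{m\times n}$, $m>n$, and $p\in\{1,\infty\}$. If some left inverse of $A$ has $\ell_p$–ratio at most $L$, then for some positive diagonal $D$,

$$\rho_p(A_D^\dagger)\ \le\ 7\,k^{\frac12-\frac1{64L}}\,. \tag{5.6}$$

**Proof.** Let $P$ project onto $R(A)$, with $\|I-P\|_p\le L$. If $k=n$, apply Lemma 5.1 to $P$, whose norm is at most $L+1\le2L$, and use (2.1). If $k=m-n$, apply it to $I-P^T$ in $\ell_q$, and use Lemma 2.2. □

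The results of §§ 3–5 can be stated in terms of the worst ratio of optimally weighted least squares among matrices having a good linear inverse,

$$\Omega_p(k,L):=\sup\{\omega_p(A):\ k(A)=k,\ \lambda_p(A)\le L\}\,.$$

**Corollary 5.1** (a) Let $1<p<2$ and $L>1$, or let $2<p<\infty$ and $L>2$. Then there is $c=c(p,L)>0$ with

$$c\,k^{\theta(p)}\ \le\ \Omega_p(k,L)\ \le\ 1+k^{\theta(p)}\,,\qquad\forall\ k\ge2\,.$$

(b) Let $p\in\{1,\infty\}$. For every $\varepsilon>0$ there is $L$ such that, for all large $k$,

$$k^{\frac12-\varepsilon}\ \le\ \Omega_p(k,L)\ \le\ 7\,k^{\frac12-\frac1{64L}}\,.$$

The upper bound holds for all $k\ge1$ and $L\ge1$. □

**Remark 5.1** Two questions are left open. By (4.6), one may take $\varepsilon=O(\log\log L/\log L)$ in Corollary 5.1(b), while (5.6) requires $\varepsilon\ge1/(64L)$. We do not know the true order. Also, our lower bounds concern weighted least squares inverses and their limits. We do not know whether a bound on $\lambda_p(A)$ implies a bound on the best ratio over the whole convex hull of the basic inverses, which is the form in which $A^{\{p\}}$ is given in [14].
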